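# A 2n ln n Threshold for Recognizing Minimizers of Piecewise Linear Compositions from Sampled Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stationarity test used to benchmark manifold sampling on functions $f\triangleq\psi+h\circ F$, where $h$ is piecewise linear and $\psi$ and $F$ are smooth. The test samples gradients in a small ball and asks whether their convex hull comes close to zero. Centered at an exact minimizer, it can require arbitrarily many samples. We prove that every local minimizer in $\mathbb R^n$ nevertheless has a nearby center at which $(2+o(1))n\ln n$ samples suffice, whatever the conditioning and the number of manifolds. Half as many can be necessary. If the ball may be replaced by an ellipsoid, the same number of samples places zero in the interior of the hull near every sharp minimizer, and here the constant 2 is optimal. Both results follow from a sharp threshold for the positive spanning of centered isotropic random unit vectors.

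## 1 Introduction

This paper concerns the recognition of local minimizers of

$$f(x)\triangleq\psi(x)+h(F(x)),\tag{1}$$

where $\psi\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^p$ are smooth and $h\colon\mathbb R^p\to\mathbb R$ is piecewise linear and possibly nonconvex. To compare solvers on such problems, Khan, Larson, and Wild [12, Section 5.2] sample 30 gradients uniformly from a ball of radius $10^{-8}$ around each evaluated point. They declare the problem solved when the convex hull of these gradients contains a short vector.

We ask whether such a test can always be passed, and with how many samples. The difficulty is that a manifold whose gradient is indispensable may occupy an arbitrarily small part of every ball around the minimizer. We show that moving the sampling region removes this difficulty.

- Near every local minimizer there is a ball in which $(2+o(1))n\ln n$ samples pass the test with high probability. The constant cannot be reduced below 1 (Theorem 4.3).
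- Near every sharp minimizer there is an ellipsoid in which $(2+o(1))n\ln n$ sampled gradients positively span $\mathbb R^n$ with high probability. The constant 2 is optimal (Theorem 4.2).

The main step (Theorem 4.1) concerns random unit vectors $u$ with $\mathbb Eu=0$ and $\mathbb Euu^T=I/n$. For $c>2$, the largest possible probability that $cn\ln n$ independent copies of $u$ fail to positively span $\mathbb R^n$ is $n^{1-c/2+o(1)}$. Thus no such distribution is asymptotically worse than the uniform distribution on the $2n$ gradients of $\|\cdot\|_\infty$.

Earlier analyses of sampled gradients do not give a sample size that depends on $n$ alone. In [2] the number of samples tends to infinity, and the convergence theory in [3] needs only a positive probability of drawing a useful sample. The adaptive method in [5] has a cost that depends on the Lipschitz constant and the tolerance. Manifold sampling is extended to more general $h$ in [13, 14], and the computational hardness of stationarity testing is studied in [21].

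For the random vectors $u$ above, the general convex hull estimate in [8] gives a sample size of order $n^2$. Samples of size $O(n\log n)$ approximate the covariance [18], and the same order appears in embeddings of subspaces of $L_1$ [20]. The related problem of finding positive quadrature weights on random nodes is studied in [15, 16]. Our Lemma 2 is a least-squares construction of that kind. It already gives the order $n\log n$, which we do not claim as new. The sharp constant requires a different argument, for which we prove an analogue for halfspaces of Karger's bound on the number of small cuts in a graph [11]. That proof borrows Maurey's empirical method [17], the Vitali covering argument, and the idea of containers [1, 19].

The normalization of $u$ is that of the Hettmansperger–Randles median [9]. Its second-moment part goes back to Tyler [23] and Forster [7] and is used to compute approximate centerpoints in [4]. In our setting the distribution itself changes with the sampling region, so we obtain the normalization from a fixed-point argument.

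Section 2 collects definitions and tools, and Section 3 describes the test. Section 4 proves the threshold and constructs the sampling regions. Section 5 shows that the test can fail at the minimizer itself, and Section 6 discusses what remains open.

## 2 Background

Unmarked norms are Euclidean or spectral. We write $\mathbf{co}(\mathcal S)$ for the convex hull of $\mathcal S$, $\mathbf{proj}(x,\mathcal S)$ for the projection onto a closed convex set, and $\mathcal B(x;\delta)$ for a closed ball. A finite set *positively spans* $\mathbb R^n$ if zero is interior to its convex hull. Equivalently, the set meets every open halfspace $\{v:\langle\theta,v\rangle>0\}$ with $\theta\ne0$.

### 2.1 Piecewise linear compositions

**Assumption 1.** *The function $f$ has the form (1), where $h$ is continuous and agrees at each point with one of finitely many affine functions $h_i$. The point $x^*$ is a local minimizer of $f$. Near $x^*$, each $f_i\triangleq\psi+h_i\circ F$ has an $L$-Lipschitz gradient.*

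**Definition 1.** *The minimizer $x^*$ is* sharp *if, for some $\sigma_0>0$, $f(y)\ge f(x^*)+\sigma_0\|y-x^*\|$ for all $y$ near $x^*$.*

Call $i$ *active* at $y$ if $f_i(y)=f(y)$. A Lipschitz function has zero gradient almost everywhere on its zero set. Hence, for almost every $y$ near $x^*$, $\nabla f(y)=\nabla f_i(y)$ for every active $i$.

By continuity, an index active at a point $y$ sufficiently near $x^*$ is also active at $x^*$. For such an index, Taylor's theorem gives

$$\langle\nabla f_i(w),y-x^*\rangle\ge f(y)-f(x^*)-\tfrac L2\|y-x^*\|^2,\qquad w\in\{x^*,y\}.\tag{2}$$

Gradients are bounded near $x^*$. If $x^*$ is sharp, (2) therefore provides $\sigma>0$ such that, for almost every $y$ near $x^*$,

$$\langle\nabla f(y),y-x^*\rangle\ge\sigma\|\nabla f(y)\|\,\|y-x^*\|>0.\tag{3}$$

### 2.2 Balanced random vectors

**Definition 2.** *A random unit vector $u\in\mathbb R^n$ is* balanced *if $\mathbb Eu=0$ and $\mathbb Euu^T=I/n$. We let $q_n(N)$ be the supremum, over all balanced $u$, of the probability that $N$ independent copies of $u$ fail to positively span $\mathbb R^n$.*

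### 2.3 Concentration inequalities

If $X_i$ are independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le1$ and $\sum_i\mathbb EX_i=\mu I$, then [22, Section 5]

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_iX_i\big)\le(1-\gamma)\mu\Big)\le ne^{-\gamma^2\mu/2},\qquad\gamma\in(0,1).\tag{4}$$

If $X_i$ are independent centered real variables with $|X_i|\le B$ and total variance at most $v$, Bernstein's inequality states that

$$\mathbb P\Big(\big|\textstyle\sum_iX_i\big|>\gamma\Big)\le2\exp\big(-\gamma^2/(2v+2B\gamma/3)\big).\tag{5}$$

## 3 Sampling Framework

Given a ball or ellipsoid $\mathcal E$, draw $y^1,\dots,y^N$ independently and uniformly from $\mathcal E$, and set

$$\mathfrak G_N(\mathcal E)\triangleq\{\nabla f(y^1),\dots,\nabla f(y^N)\},\qquad \tilde g_N(\mathcal E)\triangleq\mathbf{proj}\big(0,\mathbf{co}(\mathfrak G_N(\mathcal E))\big).$$

The test in [12] collects the gradients of all essentially active pieces at each sample point. By Section 2.1, this almost surely produces the same set. Given a starting point $x^0$ and a tolerance $\tau>0$, the test accepts $x$ if

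$$\|\tilde g_N(\mathcal B(x;\delta))\|\le\tau\,\|\tilde g_N(\mathcal B(x^0;\delta))\|.\tag{6}$$

We also consider the stronger requirement that $\mathfrak G_N(\mathcal E)$ positively span $\mathbb R^n$. In that case $\tilde g_N(\mathcal E)$ is zero and remains zero under all sufficiently small errors in the gradients. Sampling from an ellipsoid amounts to sampling from a ball after a linear change of variables.

Positive spanning is unaffected by invertible linear maps and by positive scalings of individual vectors. Consequently, if $A\nabla f(y)/\|A\nabla f(y)\|$ is balanced for some invertible $A$ and for $y$ uniform on $\mathcal E$, then $\mathfrak G_N(\mathcal E)$ positively spans with probability at least $1-q_n(N)$. It remains to estimate $q_n(N)$ and to find such regions.

## 4 Analysis of the Test

Section 4.1 contains two preliminary estimates. Section 4.2 determines the threshold for $q_n(N)$, and Section 4.3 constructs the sampling regions.

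### 4.1 Preliminaries

All of our lower bounds in this section come from coupon collecting.

**Lemma 1.** *For any distribution on $K$ objects, $N$ independent draws include every object with probability at most $\big(1-(1-1/K)^N\big)^K$. For fixed $c<1$ and $N\le cK\ln K$, this bound tends to zero as $K\to\infty$.*

*Proof.* Let $p_i$ be the probabilities. Multinomial counts are negatively associated [10], so the probability is at most $\prod_i(1-(1-p_i)^N)$. The bound follows from the arithmetic–geometric mean inequality and the convexity of $(1-p)^N$. In the stated regime, $K(1-1/K)^N\to\infty$. □

The next lemma will reduce the problem to distributions with $n^{1+o(1)}$ atoms.

**Lemma 2.** *Let $u_1,\dots,u_M$ be independent copies of a balanced vector, with $M$ even, and let $\gamma\in(0,1/2]$. With probability at least $1-2(n+M)e^{-\gamma^2M/(18n)}$, there are weights $w_i\in[1-\gamma,1+\gamma]$ with $\sum_iw_iu_i=0$, and $\sum_iu_iu_i^T\succeq(1-\gamma)(M/n)I$.*

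*Proof.* Put $\mu\triangleq M/(2n)$ and split the sample into two halves. Let $d_1,d_2$ be the sums of the $u_i$ over the halves, and let $\Sigma_1,\Sigma_2$ be the sums of the $u_iu_i^T$. By (4), both matrices dominate $(1-\gamma)\mu I$, except with probability $2ne^{-\gamma^2\mu/2}$.

Set $w_i\triangleq1-\langle\Sigma_1^{-1}u_i,d_2\rangle$ on the first half and $w_i\triangleq1-\langle\Sigma_2^{-1}u_i,d_1\rangle$ on the second. Then $\sum_iw_iu_i=(d_1-d_2)+(d_2-d_1)=0$.

Condition on the half containing $i$, and suppose that its matrix satisfies the lower bound. Then $w_i-1$ is a sum to which (5) applies with $B=2/\mu$ and $v=4/\mu$. Thus $|w_i-1|>\gamma$ with probability at most $2e^{-\gamma^2\mu/9}$. A union bound completes the proof. □

In particular, $q_n(N)\le2(n+N)e^{-N/(72n)}$ for every $n$ and every even $N$.

### 4.2 The threshold for balanced vectors

Throughout this subsection,

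$$\Lambda\triangleq\ln n,\qquad\varepsilon\triangleq\Lambda^{-1/16},$$

and $n$ exceeds a sufficiently large absolute constant. We first work with a fixed finite configuration.

**Assumption 2.** *The vectors $v_1,\dots,v_M\in\mathcal B(0;1)\subset\mathbb R^n$ and the masses $m_i\ge\Lambda^{-9/8}$ satisfy*

$$\sum_im_i\le2n,\qquad\sum_im_iv_i=0,\qquad\sum_im_iv_iv_i^T=I.$$

Write $m(S)\triangleq\sum_{i\in S}m_i$. We show that every open halfspace contains a set $S$ of indices that can be specified by about $2m(S)$ indices and a negligible amount of further information. The argument has four steps.

**Lemma 3** selects a superlevel set of the linear function defining the halfspace.

**Lemma 4** encloses this set in a slightly larger set with a short description.

**Lemma 5** trims the larger set so that it lies in the halfspace.

**Lemma 6** counts the resulting sets.

Assumption 2 implies that $M\le2n\Lambda^{9/8}$ and that, for all $w\in\mathbb R^n$ and $a\in\mathbb R^M$,

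$$\sum_i\langle w,v_i\rangle^2\le\Lambda^{9/8}\|w\|^2,\qquad\Big\|\sum_im_ia_iv_i\Big\|^2\le\sum_im_ia_i^2.\tag{7}$$

Define the neighborhoods

$$\mathcal N(i)\triangleq\{j:|\langle v_i,v_j\rangle|>\Lambda^{-5}\},\qquad\mathcal N(J)\triangleq\bigcup_{i\in J}\mathcal N(i).$$

By (7), $|\mathcal N(i)|\le\Lambda^{12}$.

For Lemmas 3–5, fix $\theta\ne0$, and put $z_i\triangleq\langle\theta,v_i\rangle$ and $b_i\triangleq m_iz_i$. Scale $\theta$ by a positive factor so that $\sum_i|b_i|=1$. Then

$$\theta=\sum_jb_jv_j,\qquad|z_i|\le1,\qquad\sum_{i:\,z_i>0}b_i=\tfrac12.\tag{8}$$

The last identity is the source of the constant 2. Finally, let $\rho_i\triangleq\sum_{j\in\mathcal N(i)}|b_j|$.

**Lemma 3.** *Let Assumption 2 hold. There are a level $s>0$ and an index set $J$ such that, with $k\triangleq m(\{i:z_i>s\})$:*

*(i) $|J|\le(2+10\varepsilon)k$, and every $i$ with $\rho_i>(1-\varepsilon)s$ belongs to $\mathcal N(\mathcal N(J))$;*

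*(ii) $1/s\le\Lambda^2k$;*

*(iii) $\sum_{|z_i|\le s/\Lambda}m_iz_i^2\le3\Lambda^{-15/16}ks^2$;*

*(iv) $\sum_{|z_i|>s/\Lambda}\min\{1,\Lambda^{1/2}|b_i|/s\}\le3\Lambda^{5/8}k$.*

*Proof.* Examine the indices with $\rho_i>0$ in order of decreasing $\rho_i$. Select an index if its neighborhood is disjoint from those of the indices already selected. The selected values $\rho_i$ then sum to at most 1.

Let $J_t$ consist of the selected indices with $\rho_i>t$, so that $\int_0^\infty|J_t|\,dt\le1$. If $\rho_i>t$, then $\mathcal N(i)$ meets $\mathcal N(j)$ for some $j\in J_t$, and so $i\in\mathcal N(\mathcal N(J_t))$.

For $s\in(n^{-2},1)$, define

$$a_1(s)\triangleq\frac1{2\Lambda s},\qquad a_2(s)\triangleq\frac\Lambda{s^2}\sum_{|z_i|\le s/\Lambda}m_iz_i^2,\qquad a_3(s)\triangleq\Lambda^{-9/16}\sum_{|z_i|>s/\Lambda}\min\Big\{1,\frac{\Lambda^{1/2}|b_i|}s\Big\}.$$

Each has integral at most 1 over this interval. This is immediate for $a_1$. For $a_2$, an index with $z_i\ne0$ contributes at most $\Lambda m_iz_i^2\int_{\Lambda|z_i|}^\infty s^{-2}ds=|b_i|$. For $a_3$, the bound $\Lambda^{1/2}/m_i\le\Lambda^2$ gives

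$$\int_0^{\Lambda|z_i|}\min\{1,\Lambda^{1/2}|b_i|/s\}\,ds\le\Lambda^{1/2}|b_i|(1+2\ln\Lambda)\le\Lambda^{9/16}|b_i|.$$

By (8), the function $k(s)\triangleq m(\{i:z_i>s\})\le2n$ has integral at least $1/2-2/n$ over $(n^{-2},1)$. Since

$$\frac1{1-\varepsilon}+3\varepsilon\le(2+10\varepsilon)\Big(\frac12-\frac2n\Big),$$

some $s$ satisfies

$$|J_{(1-\varepsilon)s}|+\varepsilon\big(a_1(s)+a_2(s)+a_3(s)\big)\le(2+10\varepsilon)k(s).$$

Take $J\triangleq J_{(1-\varepsilon)s}$, which gives (i). The bounds $a_1,a_2,a_3\le3k/\varepsilon$ give (ii)–(iv). □

The set $J$ locates every large value $z_i$ that is explained by the neighbors of $i$. The other large values arise from many weak correlations, and a very sparse random sample detects them. For $P\in\mathbb Z^M$, define

$$V(J,P)\triangleq\mathcal N(\mathcal N(J))\cup\Big\{i:\sum_j|P_j|\langle v_j,v_i\rangle^2>\Lambda^{-10}\Big\}\cup\Big\{i:\Lambda^3\sum_jP_j\langle v_j,v_i\rangle>\frac\varepsilon2\Big\}.\tag{9}$$

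**Lemma 4.** *In the setting of Lemma 3, there is $P\in\mathbb Z^M$ with $\|P\|_1\le3k/\Lambda$ such that $V\triangleq V(J,P)$ contains $\{i:z_i>s\}$ and $|V|\le\Lambda^{25}k$. Moreover, $k\ge1/(2+10\varepsilon)$.*

*Proof.* Let the $|P_j|$ be independent Poisson variables with means $|b_j|/(\Lambda^3s)$, and give $P_j$ the sign of $b_j$. By (8), $\hat\theta\triangleq\Lambda^3s\sum_jP_jv_j$ has mean $\theta$. Lemma 3(ii) gives

$$\mathbb E\|P\|_1\le k/\Lambda,\qquad\mathbb E\|\hat\theta-\theta\|^2\le\Lambda^3s\le\Lambda^5ks^2.\tag{10}$$

Fix $i$ with $z_i>s$. If $\rho_i>(1-\varepsilon)s$, then $i\in V$ by Lemma 3(i), so suppose otherwise. For $j\notin\mathcal N(i)$, put

$$y_j\triangleq\tfrac12\Lambda^5\operatorname{sign}(b_j)\langle v_j,v_i\rangle\in[-\tfrac12,\tfrac12],\qquad Y\triangleq\sum_{j\notin\mathcal N(i)}|P_j|(y_j+y_j^2).$$

Since $e^{-y-y^2}\le1-y$ on $[-1/2,1/2]$, the Poisson moment generating function gives

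$$\ln\mathbb Ee^{-Y}\le-\sum_{j\notin\mathcal N(i)}\frac{|b_j|y_j}{\Lambda^3s}\le-\frac{\Lambda^2}{2s}(z_i-\rho_i)\le-\frac{\varepsilon\Lambda^2}2.$$

Suppose that $i\notin V$. Because $i$ is outside the second set in (9), $P$ vanishes on $\mathcal N(i)$ and $\sum_j|P_j|y_j^2\le1/4$. Because $i$ is outside the third set, $\sum_j|P_j|y_j\le\varepsilon\Lambda^2/4$. Markov's inequality for $e^{-Y}$ now yields

$$\mathbb P(i\notin V)\le e^{1/4-\varepsilon\Lambda^2/4}<\frac1{3M}.$$

Thus some realization has $\{i:z_i>s\}\subseteq V$, with both random quantities in (10) at most three times their stated bounds.

For this realization, the first set in (9) has at most $3\Lambda^{24}k$ elements. By (7), the second has at most $\Lambda^{10+9/8}\|P\|_1\le3\Lambda^{11}k$. An index in the third satisfies $z_i>\varepsilon s/4$ or $\langle\hat\theta-\theta,v_i\rangle>\varepsilon s/4$, so there are at most

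$$\Lambda^{9/8}\Big(\frac4{\varepsilon s}+\frac{48\Lambda^5k}{\varepsilon^2}\Big)\le\Lambda^7k$$

such indices. Hence $|V|\le\Lambda^{25}k$.

Finally, $k>0$ by Lemma 3(ii), so $V$ is nonempty. Therefore $J\ne\emptyset$ or $P\ne0$, and either case gives the lower bound on $k$. □

Indices chosen from $V$, or from a set of comparable size, are much cheaper to specify than arbitrary indices. We use

$$W(V)\triangleq\Big\{j:\sum_{i\in V}\langle v_j,v_i\rangle^2>\Lambda^{-5}\Big\}.$$

By (7), $|W(V)|\le\Lambda^{5+9/8}|V|\le\Lambda^{32}k$.

**Lemma 5.** *In the setting of Lemma 4, there are $Q,Q'\in\mathbb Z^M$ and $D\subseteq V$ with $\operatorname{supp}Q'\subseteq W(V)$ and*

$$\|Q\|_1\le5k/\Lambda,\qquad\|Q'\|_1\le5\Lambda^{5/2}k,\qquad|\operatorname{supp}Q'|\le15\Lambda^{5/8}k,\qquad|D|\le80\Lambda^{3/4}k,$$

*for which the symmetric difference*

$$S\triangleq D\,\triangle\,\Big\{i\in V:\sum_j(\Lambda^3Q_j+\Lambda^{-1/2}Q'_j)\langle v_j,v_i\rangle>\tfrac12\Big\}\tag{11}$$

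*satisfies $\{i:z_i>s\}\subseteq S\subseteq\{i:z_i>0\}$.*

*Proof.* Round a real number $a$ randomly to $X\in\{\lfloor a\rfloor,\lceil a\rceil\}$ so that $\mathbb EX=a$. Then $\mathbb E|X|=|a|$, and both $\operatorname{Var}X$ and $\mathbb P(X\ne0)$ are at most $\min\{1,|a|\}$.

For $j\notin W(V)$, obtain $Q_j$ by rounding $b_j/(\Lambda^3s)$. For $j\in W(V)$ with $|z_j|>s/\Lambda$, obtain $Q'_j$ by rounding $\Lambda^{1/2}b_j/s$. The roundings are independent, and all other entries are zero. Lemma 3 gives

$$\mathbb E\|Q\|_1\le k/\Lambda,\qquad\mathbb E\|Q'\|_1\le\Lambda^{5/2}k,\qquad\mathbb E|\operatorname{supp}Q'|\le3\Lambda^{5/8}k.$$

Put $\tilde\theta\triangleq s\sum_j(\Lambda^3Q_j+\Lambda^{-1/2}Q'_j)v_j$ and $Z\triangleq\sum_{i\in V}\langle\theta-\tilde\theta,v_i\rangle^2$. There are three contributions to $\mathbb EZ$.

- The bias $\theta-\mathbb E\tilde\theta$ is a sum of terms $m_jz_jv_j$ with $|z_j|\le s/\Lambda$. By (7) and Lemma 3(iii), it contributes at most $3\Lambda^{3/16}ks^2$.
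- By the definition of $W(V)$ and Lemma 3(ii), the variances of the $Q_j$ contribute at most $\Lambda^{-5}\Lambda^3s\le ks^2$.
- By (7) and Lemma 3(iv), the variances of the $Q'_j$ contribute at most $\Lambda^{9/8}\Lambda^{-1}s^2\cdot3\Lambda^{5/8}k=3\Lambda^{3/4}ks^2$.

Hence $\mathbb EZ\le4\Lambda^{3/4}ks^2$. By Markov's inequality, some realization has all four random quantities at most five times these bounds.

For this realization, at most $80\Lambda^{3/4}k$ indices in $V$ satisfy $|\langle\theta-\tilde\theta,v_i\rangle|\ge s/2$. For every other $i\in V$,

$$z_i>s\implies\langle\tilde\theta,v_i\rangle>s/2\implies z_i>0.$$

Choose $D$ among the exceptional indices so that each exceptional index belongs to $S$ exactly when $z_i>0$. Since $\{i:z_i>s\}\subseteq V$, the inclusions follow. □

**Lemma 6.** *Let Assumption 2 hold. There is a family $\mathfrak S$ of index sets with the following properties:*

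*(i) for every $\theta\ne0$, the set $\{i:\langle\theta,v_i\rangle>0\}$ contains a member of $\mathfrak S$;*

*(ii) every member has mass at least $1/(2+10\varepsilon)$;*

*(iii) for every $t>0$, at most $n^{(2+11\varepsilon)t}$ members have mass at most $t$.*

*Proof.* Let $\mathfrak S$ consist of the sets from Lemma 5 as $\theta$ varies. Each has $m(S)\ge k$, so (i) and (ii) hold.

For (iii) we may assume $t\ge1/3$. By (9) and (11), $S$ is determined by $(J,P,Q,Q',D)$, without reference to $\theta$ or $s$. We count these data when $k\le t$.

There are at most $(M+1)^{(2+10\varepsilon)t}$ choices of $J$. At most $(2M+1)^r$ vectors in $\mathbb Z^M$ have $\ell_1$ norm at most $r$, so there are $e^{O(t)}$ choices of $(P,Q)$. These choices determine $V$ and $W(V)$, each of size at most $\Lambda^{32}t$.

For $1\le r\le B$, a set of size at most $B$ has at most $(eB/r)^r$ subsets of size at most $r$. This leaves $\exp(O(t\Lambda^{3/4}\ln\Lambda))$ choices of $D$.

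The vector $Q'$ is determined by its support, its signs, and the partial sums of the absolute values of its nonzero entries. These partial sums form a set of at most $15\Lambda^{5/8}t$ integers in $[1,5\Lambda^{5/2}t]$. Thus there are $\exp(O(t\Lambda^{5/8}\ln\Lambda))$ choices of $Q'$.

Since $\ln(M+1)\le\Lambda+O(\ln\Lambda)$ and $\varepsilon\Lambda=\Lambda^{15/16}$, the product of these counts is at most $e^{(2+11\varepsilon)t\Lambda}$. □

**Theorem 4.1.** *Fix $c>0$ and let $N=\lceil cn\ln n\rceil$. As $n\to\infty$,*

$$q_n(N)=n^{1-c/2+o(1)}\quad\text{if }c>2,\qquad q_n(N)\to1\quad\text{if }c<2.$$

*Proof.* The uniform distribution on the $2n$ signed coordinate vectors is balanced, and a sample from it positively spans only if it contains all of them. Lemma 1 gives

$$q_n(N)\ge1-\big(1-(1-\tfrac1{2n})^N\big)^{2n},$$

which proves both lower bounds.

Now let $c>2$ and let $u$ be any balanced vector. All estimates below are uniform in $u$. Draw $M\triangleq2\lfloor n\Lambda^{9/8}/2\rfloor$ independent copies $u_i$. Independently, choose a uniformly random set $T$ of $N\le M$ indices. Then $(u_i)_{i\in T}$ consists of $N$ independent copies of $u$.

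Apply Lemma 2 with $\gamma=\Lambda^{-1/32}$. Its failure probability is smaller than every fixed power of $1/n$. Condition on $u_1,\dots,u_M$ for which its conclusion holds, and put

$$m_i\triangleq\frac{nw_i}{(1-\gamma)^2M},\qquad\Sigma\triangleq\sum_im_iu_iu_i^T\succeq I,\qquad v_i\triangleq\Sigma^{-1/2}u_i.$$

Then $n/M\le m_i\le(1+o(1))n/M$, and Assumption 2 holds.

If $(u_i)_{i\in T}$ fails to positively span, then $T$ misses a member of $\mathfrak S$. It misses a given set $S$ with probability at most

$$(1-|S|/M)^N\le n^{-c'm(S)},\qquad c'\triangleq\frac{N}{\Lambda M\max_im_i}=c-o(1).$$

With $t_0\triangleq1/(2+10\varepsilon)$, Lemma 6 gives

$$\sum_{S\in\mathfrak S}n^{-c'm(S)}=c'\Lambda\int_{t_0}^\infty n^{-c't}\,\big|\{S\in\mathfrak S:m(S)\le t\}\big|\,dt\le\frac{c'\,n^{-(c'-2-11\varepsilon)t_0}}{c'-2-11\varepsilon}.$$

The right-hand side is $n^{1-c/2+o(1)}$. □

### 4.3 Sampling regions near minimizers

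Let $\mathcal P$ be the set of symmetric positive definite matrices of norm 1. Fix $t_n>0$ such that every slab of half-width $t_n$ contains at most a fraction $1/(2n)$ of the volume of $\mathcal B(0;1)$. In the proofs we translate so that $x^*=0$.

**Lemma 7.** *Let $g$ be a nonzero random vector whose law depends continuously, in total variation, on $(x,A)\in\mathcal B(0;R)\times\mathcal P$. Put*

$$u\triangleq\frac{Ag}{\|Ag\|},\qquad\omega\triangleq\frac{\lambda_{\min}(A)\|g\|}{\|Ag\|}\in(0,1].$$

*Suppose that*

*(i) $\langle g,x\rangle>0$ almost surely whenever $\|x\|=R$, and*

*(ii) there is $\lambda_0>0$ such that $\mathbb Eu=0$ and $\mathbb E\omega\ge1/n$ together imply $\lambda_{\min}(A)\ge\lambda_0$.*

*Then $u$ is balanced for some $(x,A)$.*

*Proof.* Write $A=e^H/\|e^H\|$ with $H$ symmetric and traceless. The map

$$\Phi(x,H)\triangleq\big(A^{-1}\mathbb Eu,\ \mathbb Euu^T-I/n\big)$$

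is continuous, and its second component is symmetric and traceless. Let $\mathcal K\triangleq\{(x,H):\|x\|\le R,\ \|H\|_F\le r\}$, where $r>\sqrt n\,|\ln\lambda_0|$.

By Brouwer's theorem, $w\mapsto\mathbf{proj}(w-\Phi(w),\mathcal K)$ has a fixed point. At that point,

$$A^{-1}\mathbb Eu=-ax,\qquad\mathbb Euu^T=I/n-bH,$$

where $a,b\ge0$, $a=0$ unless $\|x\|=R$, and $b=0$ unless $\|H\|_F=r$.

If $\|x\|=R$, then (i) gives $\langle A^{-1}\mathbb Eu,x\rangle>0$, which is impossible. Hence $\mathbb Eu=0$.

Let $d$ be a unit eigenvector for the least eigenvalue of $H$. This eigenvalue is nonpositive, so $\mathbb E\langle u,d\rangle^2\ge1/n$. Since $|\langle u,d\rangle|\le\omega\le1$, we obtain $\mathbb E\omega\ge1/n$.

By (ii), the eigenvalues of $H$ differ by at most $|\ln\lambda_0|$. They sum to zero, so $\|H\|_F<r$. Thus $b=0$. □

For a sharp minimizer, we let the same matrix $A$ shape the region and normalize the gradients.

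**Theorem 4.2.** *Let Assumption 1 hold with $x^*$ sharp. There is a constant $C$ such that, for every sufficiently small $\delta>0$, some ellipsoid $\mathcal E\subseteq\mathcal B(x^*;C\delta)$ with semiaxes in $[\delta/C,\delta]$ satisfies*

$$\mathbb P\big(\mathfrak G_N(\mathcal E)\text{ positively spans }\mathbb R^n\big)\ge1-q_n(N)\qquad\text{for all }N.$$

*For fixed $c>2$ and $N\ge cn\ln n$, this probability is at least $1-n^{1-c/2+o(1)}$, uniformly in $f$. For fixed $c<2$, $N\le cn\ln n$, and $f=\|\cdot\|_\infty$, it tends to zero uniformly over all ellipsoids.*

*Proof.* Take $\sigma$ from (3) and $R\triangleq(1+2/\sigma)\delta$. For $(x,A)\in\mathcal B(0;R)\times\mathcal P$, let $y\triangleq x+\delta A\xi$ with $\xi$ uniform on $\mathcal B(0;1)$, and let $g\triangleq\nabla f(y)/\|\nabla f(y)\|$. The law of $y$, and hence that of $g$, is continuous in total variation. For small $\delta$, (3) gives

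$$\langle g,x\rangle\ge\sigma\|y\|-\delta\|Ag\|.\tag{12}$$

If $\|x\|=R$, the right-hand side is at least $\delta$. This verifies Lemma 7(i).

Suppose that $\mathbb Eu=0$ and $\mathbb E\omega\ge1/n$. Then $\mathbb E[\omega g]=\lambda_{\min}(A)A^{-1}\mathbb Eu=0$. Multiplying (12) by $\omega$ and taking expectations yields

$$\delta\lambda_{\min}(A)\ge\sigma\,\mathbb E[\omega\|y\|].$$

Projecting $y$ onto a leading eigenvector of $A$ shows that $\mathbb P(\|y\|<t_n\delta)\le1/(2n)$. Since $\omega\le1$, it follows that $\mathbb E[\omega\|y\|]\ge t_n\delta/(2n)$. Thus Lemma 7(ii) holds with $\lambda_0=\sigma t_n/(2n)$.

Lemma 7 and its proof provide $(x,A)$ with $u$ balanced and $\lambda_{\min}(A)\ge\lambda_0$. The ellipsoid $\mathcal E\triangleq x+\delta A\mathcal B(0;1)$ has the required properties, and Theorem 4.1 gives the asymptotic bound.

For $f=\|\cdot\|_\infty$, all $2n$ signed coordinate vectors must be sampled, so Lemma 1 gives the last claim. □

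For balls and general minimizers, we perturb the gradients before balancing them.

**Lemma 8.** *Let $G\colon\mathcal B(0;R+\delta)\to\mathbb R^n$ be bounded and measurable, and let $\beta\ge0$. Suppose that $\langle G(y),x\rangle\ge-\beta R$ whenever $\|x\|=R$, for almost every $y\in\mathcal B(x;\delta)$. Then there is $x\in\mathcal B(0;R)$ such that independent uniform points $y^j\in\mathcal B(x;\delta)$ satisfy*

$$\mathbb P\Big(\operatorname{dist}\big(0,\mathbf{co}\{G(y^1),\dots,G(y^N)\}\big)\le\beta\Big)\ge1-q_n(N)\qquad\text{for all }N.$$

*Proof.* Fix $\eta>0$. Let $y$ and $\xi$ be independent and uniform on $\mathcal B(x;\delta)$ and $\mathcal B(0;1)$, respectively, and put

$$g\triangleq G(y)+(\beta+2\eta)x/R+\eta\xi.$$

This vector is almost surely nonzero, its norm is bounded by some constant $B$, and its law is continuous in total variation. If $\|x\|=R$, then $\langle g,x\rangle\ge\eta R$, which verifies Lemma 7(i).

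If $d$ is a leading unit eigenvector of $A$, then $\|Ag\|\ge|\langle g,d\rangle|\ge t_n\eta$ with probability at least $1-1/(2n)$. Hence

$$\mathbb E\omega\le\frac1{2n}+\frac{B\lambda_{\min}(A)}{t_n\eta},$$

which verifies Lemma 7(ii).

We obtain a center $x_\eta$ at which $N$ copies of $g$ contain zero in their convex hull with probability at least $1-q_n(N)$. Since $\|g-G(y)\|\le\beta+3\eta$, the conclusion holds at $x_\eta$ with $\beta+3\eta$ in place of $\beta$.

Let $x$ be a cluster point of $x_\eta$ as $\eta\to0$. The law of $(y^1,\dots,y^N)$ depends continuously on the center in total variation. The conclusion therefore holds at $x$ with any $\beta'>\beta$ in place of $\beta$. Let $\beta'$ decrease to $\beta$. □

**Theorem 4.3.** *Let Assumption 1 hold. There is a constant $C$ such that, for every sufficiently small $\delta>0$, some $x\in\mathcal B(x^*;C\delta)$ satisfies*

$$\mathbb P\big(\|\tilde g_N(\mathcal B(x;\delta))\|\le CL\delta\big)\ge1-q_n(N)\qquad\text{for all }N.$$

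*If $x^*$ is sharp, $CL\delta$ may be replaced by zero. For fixed $c>2$ and $N\ge cn\ln n$, the probability is at least $1-n^{1-c/2+o(1)}$, uniformly in $f$.*

*Conversely, fix $c<1$ and let $N\le cn\ln n$. There are convex piecewise linear functions on $\mathbb R^n$ with sharp minimizers for which $\mathbb P(\|\tilde g_N(\mathcal E)\|<1/n)\to0$, uniformly over all balls and ellipsoids $\mathcal E$.*

*Proof.* If $x^*$ is sharp, apply Lemma 8 with $G=\nabla f$, $\beta=0$, and $R=(1+2/\sigma)\delta$. Its hypothesis follows from (12) with $A=I$.

In general, let $G(y)\triangleq\nabla f_i(0)$, where $i$ is the least index active at $y$, and let $K\triangleq\max_i\|\nabla f_i(0)\|$. Only finitely many convex hulls can be formed from the vectors $\nabla f_i(0)$. Choose $\beta>0$ smaller than every nonzero distance from the origin to one of these hulls, and put $R\triangleq(1+K/\beta)\delta$.

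For small $\delta$, (2) and the minimality of $x^*$ give

$$\langle G(y),x\rangle\ge-\tfrac L2(R+\delta)^2-K\delta\ge-\beta R$$

whenever $\|x\|=R$ and $y\in\mathcal B(x;\delta)$. Lemma 8 therefore applies.

By the choice of $\beta$, the event in Lemma 8 implies that $0\in\mathbf{co}\{G(y^1),\dots,G(y^N)\}$. Since $\|\nabla f(y)-G(y)\|\le L(R+\delta)$ almost everywhere on the ball, the first claim holds with $C=2+K/\beta$. Theorem 4.1 gives the asymptotic bound.

For the converse, let $f(x)\triangleq\max_{0\le i\le n}\langle a_i,x\rangle$, where the $a_i$ are the vertices of a regular simplex inscribed in the unit sphere. Because $\langle a_i,a_j\rangle=-1/n$ for $i\ne j$, any sample that misses a vertex has $\|\tilde g_N\|\ge1/n$. Apply Lemma 1 with $n+1$ objects. □

## 5 Examples

The center in Theorem 4.3 cannot in general be taken at the minimizer. We give two examples. Both are ordinary $\ell_1$ losses with affine $F$ and a sharp global minimizer at the origin.

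### 5.1 A narrow manifold

For $\kappa\ge1$, let

$$f(x)\triangleq|\kappa x_2+x_1|+|\kappa x_2-x_1|+|1-x_1|.$$

On $\{x_1<1\}$, the gradient is $(1,0)$ in the cone $x_1>\kappa|x_2|$ and is $(-3,0)$ or $(-1,\pm2\kappa)$ almost everywhere else. A sample that misses the cone therefore has $\|\tilde g_N\|\ge1$. The cone occupies a fraction $\arctan(1/\kappa)/\pi$ of every ball centered at zero, so

$$\mathbb P\big(\|\tilde g_N(\mathcal B(0;\delta))\|<1\big)\le\frac N{\pi\kappa},\qquad\delta<1.$$

Take $\kappa=10^4$ and the values $N=30$, $\delta=10^{-8}$, and $\tau=10^{-7}$ from [12]. All gradients have norm at most $2\kappa+3$, so the exact minimizer passes (6) with probability below $0.001$.

In contrast, consider the center $(5\times10^{-5},0)$. Each of the three gradients $(1,0)$ and $(-1,\pm2\kappa)$ has probability above $0.19$ there, and their hull contains zero. This center passes with probability at least $1-3(0.81)^{30}>0.99$. The test can thus prefer a less accurate solver.

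### 5.2 A well-conditioned problem

Let $\mathbf 1$ be the vector of ones and

$$f(x)\triangleq\|x\|_1+\big|1-\tfrac12\langle\mathbf 1,x\rangle\big|.$$

Then $\tfrac12\|x\|_1\le f(x)-f(0)\le\tfrac32\|x\|_1$, and all gradients have norm at most $\tfrac32\sqrt n$.

For $\delta<2/\sqrt n$, a gradient sampled from $\mathcal B(0;\delta)$ equals $\zeta-\tfrac12\mathbf 1$, where $\zeta$ is uniform on $\{-1,1\}^n$. Hoeffding's inequality gives $\mathbb P(\langle\mathbf 1,\zeta\rangle\ge n/4)\le e^{-n/32}$. Unless this event occurs for some sample, $\|\tilde g_N\|>\sqrt n/4$.

Hence, for every $\tau\le1/6$, the minimizer passes (6) with probability at most $Ne^{-n/32}$. This is the phenomenon studied for random vertices of the cube in [6].

## 6 Discussion

For positive spanning, Theorem 4.2 determines the worst-case sample size asymptotically. For the weaker test (6), Theorem 4.3 places the constant between 1 and 2, and we have not determined it.

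Balancing alone cannot close this gap. Fix $t\in(0,1)$, let $n>t^{-2}$, and let $a_1,\dots,a_n$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{n-1}$. Give the vectors

$$u_i^+\triangleq\Big(\sqrt{1-\tfrac{t^2}n}\,a_i,\ \tfrac t{\sqrt n}\Big),\qquad u_i^-\triangleq-\Big(\sqrt{1-\tfrac1{t^2n}}\,a_i,\ \tfrac1{t\sqrt n}\Big)$$

the probabilities $1/((1+t^2)n)$ and $t^2/((1+t^2)n)$, respectively. This distribution is balanced. The $u_i^+$ form a basis, and every $-u_j^-$ has strictly positive coordinates in it. Every convex combination equal to zero therefore uses all of the $u_i^+$, and collecting them takes $(1+t^2-o(1))n\ln n$ samples.

Our results establish that good regions exist; they do not give an efficient way to compute them. The constants $C$ depend on $f$, although the sample size does not. The error terms in Theorem 4.1 decay too slowly to recommend a sample size for the small dimensions considered in [12]. Section 5 does show that in every dimension $n\ge2$, failure of a uniform sampling test should not by itself be read as failure of the solver.
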